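# How Much Correlation Can Value Decomposition Tolerate? Sharp Discount Thresholds for Multi-Agent Fitted Q-Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Value decomposition methods fit a team's Q-function by a sum of per-agent critics, using data from a replay buffer. When only the optimal Q-function is such a sum, the known guarantee for multi-agent fitted Q-iteration (MA-FQI) requires a small discount factor $\gamma$, and its proof requires the agents to be independent in the buffer. We determine what happens when they are not.

Suppose that a fraction $1-\alpha$ of the data is uniform, and that the rest is arbitrarily correlated across the $N$ agents but has uniform marginals. The region in which MA-FQI converges for local spaces of every size is bounded exactly by the line $N\gamma+(N-1)\alpha=1$. In particular, no positive discount factor is safe once $(N-1)\alpha\ge1$. With $m$ local state-action pairs, the largest safe discount has order $\log\log m/\log m$ when $(N-1)\alpha=1$, and order $m^{-1/p_*}$ when $(N-1)\alpha>1$, for an explicit exponent $p_*(N,\alpha)>2$. If the marginals are unrestricted, then for every $\alpha>0$ the order is $m^{-1/3}$ for two agents and $m^{-1/2}$ for three or more. The proofs also give the exact range of $r$ for which additive least squares with dependent inputs is bounded on $L^r$.

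## 1 Introduction

Fitted Q-iteration alternates a Bellman backup with a least-squares regression. The backup shrinks errors by the discount factor, but the regression can enlarge them. The iteration may therefore fail even when the function class contains the optimal value function (Gordon, 1995; Tsitsiklis and Van Roy, 1996). The size of this enlargement depends jointly on the function class and the data distribution.

In cooperative multi-agent reinforcement learning (MARL), a standard function class consists of sums of per-agent critics (Sunehag et al., 2018). Dou, Kuba and Yang (2022) analyze the resulting algorithm, MA-FQI. They first treat decomposable games, where every backup is a sum. They then consider general games in which only the optimal Q-function is a sum, and give a guarantee for $\gamma\ll1/N^2$. This second analysis rests on one estimate: projecting onto sums enlarges the sup norm by a factor of at most $2N-1$.

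That estimate comes from a formula for the projection which holds when the sampling distribution is a product across agents. Teammates, however, move together and react to the same events, so their recorded experience is rarely independent. One might hope that plenty of uniform exploration, together with a somewhat smaller discount factor, would compensate. We therefore ask: *how much correlation in the replay buffer can value decomposition tolerate?*

We answer this question for buffers in which a fraction $1-\alpha$ of the data is uniform. Call a buffer *balanced* if each agent's own data is also exactly uniform. Let $m$ be the number of local state-action pairs. The critical discount factor behaves as follows.

| Replay distribution | Critical discount as $m\to\infty$ |
|---|---|
| Balanced, $(N-1)\alpha<1$ | tends to $\big(1-(N-1)\alpha\big)/N$ |
| Balanced, $(N-1)\alpha=1$ | $\Theta(\log\log m/\log m)$ |
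| Balanced, $(N-1)\alpha>1$ | $\Theta(m^{-1/p_*})$, with $p_*$ defined in (4) |
| Arbitrary marginals, $\alpha>0$, $N=2$ | $\Theta(m^{-1/3})$ |
| Arbitrary marginals, $\alpha>0$, $N\ge3$ | $\Theta\big((Nm)^{-1/2}\big)$ |

For example, a team of 101 agents can fail at any prescribed $\gamma>0$ even though 99% of its buffer is uniform and every agent sees perfectly uniform data. Two agents with a balanced buffer have a safe range of discounts for every $\alpha<1$. To our knowledge, these are the first sharp convergence thresholds for value decomposition with dependent agents.

## 2 Preliminaries & Background

Subsection 2.1 fixes the game model. Subsection 2.2 introduces the additive projection and reviews earlier work. Subsection 2.3 states the algorithm.

### 2.1 Multi-Agent Markov Games

There are $N\ge2$ agents. Each has a finite state space $\mathcal S$ and a finite action space $\mathcal A$, both with at least two elements. Put $\mathcal X=\mathcal S\times\mathcal A$ and $m=|\mathcal X|$. We write a joint state-action pair as $x=(x^1,\dots,x^N)\in\mathcal X^N$, where $x^i=(s^i,a^i)$. Continuous spaces are discussed in Remark 4.1.

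A game consists of an arbitrary transition kernel $\mathbb P(\cdot\mid x)$ on $\mathcal S^N$, a reward with $|R(x)|\le R_{\max}$, and a discount factor $\gamma\in[0,1)$. Its Bellman operator is
$$
[TQ](x)=R(x)+\gamma\,\mathbb E_{\boldsymbol s'\sim\mathbb P(\cdot\mid x)}\max_{\boldsymbol a'}Q(\boldsymbol s',\boldsymbol a').
$$
The fixed point $Q^*$ is bounded by $Q_{\max}=R_{\max}/(1-\gamma)$. We write $V^*=\max_{\boldsymbol a}Q^*$, and $V^\pi$ for the value of a policy $\pi$.

### 2.2 Value Decomposition and the Additive Projection

A function is *additive* if it has the form $h(x)=\sum_i u_i(x^i)$. Write $\operatorname{osc}f=\max f-\min f$, so that $\operatorname{osc}h=\sum_i\operatorname{osc}u_i$.

For a distribution $\sigma$ with full support, let $\Pi_\sigma$ be the $L^2(\sigma)$-orthogonal projection onto additive functions. An additive $h$ equals $\Pi_\sigma f$ if and only if
$$
\mathbb E_\sigma[h\mid x^i]=\mathbb E_\sigma[f\mid x^i]\qquad\text{for every }i. \tag{1}
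$$

**Earlier work in reinforcement learning.** Wang et al. (2021) solve the regression in closed form under decentralized data collection, and leave open how far that assumption can be relaxed. They also give a game in which uniform data causes divergence for $\gamma>4/5$. The estimate of Dou et al. (2022) gives convergence of the exact iteration for product data, additive $Q^*$ and $\gamma<1/(2N-1)$. Park et al. (2023) and Chen and Peng (2025) study which dynamics make values decomposable; we impose no condition on the dynamics.

For general function classes, the link between the sup-norm expansion of a fitting step and divergence goes back to Gordon (1995) and Tsitsiklis and Van Roy (1996); see also Zanette et al. (2019). Proposition 3.1 below adapts that principle. Kolter (2011) and van der Laan and Kallus (2025) stabilize policy evaluation by changing the weights of the data.

**Earlier work in statistics.** The $L^2$ theory of additive regression with dependent inputs is well developed (Stone, 1985; Chastaing et al., 2012). Uniform bounds are available under regularity and boundedness conditions on the pairwise densities (Mammen et al., 1999). We need sharp sup-norm bounds when the joint density is bounded only from below.

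### 2.3 The MA-FQI Framework

**Algorithm 1 (MA-FQI with tabular local critics).** Set $\widetilde Q_0=0$. For $k=0,\dots,K-1$:

1. Draw $n$ fresh independent transitions $x_j\sim\sigma$, $\boldsymbol s_j'\sim\mathbb P(\cdot\mid x_j)$.
2. Form the targets $Y_j=R(x_j)+\gamma\max_{\boldsymbol a}\widetilde Q_k(\boldsymbol s_j',\boldsymbol a)$.
3. Let $\widetilde Q_{k+1}$ be an additive least-squares fit to these targets.

Return a greedy policy of $\widetilde Q_K$.

With unlimited data, this becomes the *exact iteration* $Q_{k+1}=\Pi_\sigma TQ_k$ with $Q_0=0$.

## 3 Correlated Replay Distributions

Let $\nu$ denote the uniform distribution on $\mathcal X^N$.

**Definition 3.1 (Covering and Balanced Distributions).** Let $\alpha\in[0,1)$. A distribution $\sigma$ is *$\alpha$-covering* if $\sigma=(1-\alpha)\nu+\alpha\rho$ for some distribution $\rho$. It is *$\alpha$-balanced* if $\rho$ can be chosen with uniform single-agent marginals.

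Covering says that the density of $\sigma$ is at least $1-\alpha$. Balance isolates the effect of correlation from that of uneven visitation.

**Definition 3.2 (Amplification).** The amplification of $\sigma$ is
$$
\Lambda(\sigma)=\max\{\operatorname{osc}(\Pi_\sigma f):\operatorname{osc}f\le1\}.
$$
Let $\Lambda_{\rm cov}$ and $\Lambda_{\rm bal}$ be its maxima over the two classes. The *critical discounts* are $\gamma_{\rm cov}=1/\Lambda_{\rm cov}$ and $\gamma_{\rm bal}=1/\Lambda_{\rm bal}$.

The maxima exist by compactness, and $\Lambda(\sigma)\ge1$. The next proposition justifies the word "critical".

**Proposition 3.1.** *Let $\mathcal D$ be either class, and let $\Lambda=\max_{\sigma\in\mathcal D}\Lambda(\sigma)$.*

1. *Let $\sigma\in\mathcal D$ and $q=\gamma\Lambda(\sigma)<1$. In every game with additive $Q^*$,*
$$
\|Q_K-Q^*\|_\infty\le(2K+3)q^KQ_{\max}.
$$
*Let $\delta\in(0,1)$ and suppose that $\xi=\frac{Nm}{1-\alpha}\sqrt{8K/(n\delta)}\le(1-q)^2/6$. Then, with probability at least $1-\delta$, $\widetilde Q_K$ satisfies the same bound with the additional term $24\xi Q_{\max}/(1-q)^4$.*

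2. *If $\gamma\Lambda>1$, there are $\sigma\in\mathcal D$ and a game with additive $Q^*$ and $R_{\max}\le2$ such that, for all large $K$, every greedy policy $\pi$ of $Q_K$ has $\|V^*-V^\pi\|_\infty\ge1/N$. For each such $K$, the same holds for Algorithm 1 with probability tending to one as $n\to\infty$.*

3. *If $\gamma\Lambda>|\mathcal S|^N/(1-\alpha)$, the distribution in part 2 can also be taken to be a stationary state-action distribution of a joint behavior policy in that game.*

The proof is in Appendix A. Part 3 applies, for instance, to two local states and many actions. Thus, whenever $\Lambda$ is unbounded in $m$, failure at arbitrarily small discounts also occurs for buffers generated by playing the game.

## 4 Convergence Analysis under Balanced Replay

We now compute $\Lambda_{\rm bal}$. Throughout this section, $\sigma$ is $\alpha$-balanced, and constants may depend on $N$ and $\alpha$. The first lemma is a contraction argument in the style of Dobrushin (1968).

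**Lemma 4.1.** *For every $f$,*
$$
\big(1-(N-1)\alpha\big)\operatorname{osc}(\Pi_\sigma f)\le\sum_{i}\operatorname{osc}\big(\mathbb E_\sigma[f\mid x^i]\big).
$$

This gives no information when $(N-1)\alpha\ge1$. In that range we control moments of the fitted components instead. Put
$$
\lambda=\frac{1-\alpha}{\alpha},\qquad z^{\langle r\rangle}=|z|^r\operatorname{sign}z,
$$
so that $(N-1)\alpha\ge1$ means $\lambda\le N-2$. For $N\ge3$ and $p\ge2$, define
$$
\lambda_N(p)=\max_{\substack{b\in\mathbb N,\ 1\le b<N/2\\ 0\le t\le1}}
\frac{\big((N-b)t-b\big)\big(b-(N-b)t^{p-1}\big)}{b+(N-b)t^p}. \tag{2}
$$

**Lemma 4.2.** *For $N\ge3$, $p\ge2$ and $z\in\mathbb R^N$,*
$$
\lambda_N(p)\sum_i|z_i|^p+\Big(\sum_iz_i\Big)\Big(\sum_iz_i^{\langle p-1\rangle}\Big)\ge0, \tag{3}
$$
*and no smaller constant works. The function $\lambda_N$ is continuous and strictly increasing, with $\lambda_N(2)=0$ and $\lambda_N(p)\to N-2$ as $p\to\infty$. Moreover, $\lambda_N(p)\le N-2-\frac{\log p}{4p}$.*

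Consequently, when $(N-1)\alpha>1$, there is a unique $p_*\in(2,\infty)$ with
$$
\lambda_N(p_*)=\frac{1-\alpha}{\alpha}. \tag{4}
$$

Inequality (3) is an accretivity condition on $\ell^p$ in the sense of Lumer and Phillips (1961). It controls moments of order below $p_*$. At $p_*$ itself, it still gives a tail bound.

**Lemma 4.3.** *Let $N\ge3$, $\alpha>0$ and $\mathbb E_\sigma f=0$. Write $\Pi_\sigma f=\sum_iu_i$ with $\mathbb Eu_i=0$. If $r\ge2$ and $\lambda_N(r)<\lambda$, then*
$$
\Big(\sum_i\mathbb E|u_i|^r\Big)^{1/r}\le\frac{N^{1/r}\,\|f\|_{L^r(\sigma)}}{\alpha\big(\lambda-\lambda_N(r)\big)}. \tag{5}
$$
*If $(N-1)\alpha>1$ and $\|f\|_\infty\le1$, then $\sigma(|u_i|\ge y)\le Cy^{-p_*}$ for all $i$ and all $y>0$.*

These lemmas are proved in Appendix B.

### 4.1 The Critical Discount Factor

The matching examples are *ladders*. The local space contains increasingly rare blocks, each carrying a sign. In the correlated part of the buffer, an agent in a given block usually has teammates in the preceding block of the opposite sign. The regression credits this agent with its own target and also with cancelling its teammates' fitted values. If each block is much rarer than the preceding one, the fitted heights satisfy
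$$
v_\ell\approx1+(N-1)\alpha\,v_{\ell-1}.
$$
This explains the transition at $(N-1)\alpha=1$. The exponent $p_*$ expresses the best trade-off between gaining height and losing probability. The construction is analogous to the staircases that show sharpness of integrability exponents for elliptic equations (Faraco, 2003).

**Theorem 4.1 (Main Theorem 1: Balanced Setting).** *Fix $N\ge2$ and $\alpha\in[0,1)$.*

1. *If $(N-1)\alpha<1$, then $\gamma_{\rm bal}\ge\big(1-(N-1)\alpha\big)/N$ for every $m$, and $\gamma_{\rm bal}$ tends to this value as $m\to\infty$.*
2. *If $(N-1)\alpha=1$, then $\gamma_{\rm bal}=\Theta(\log\log m/\log m)$.*
3. *If $(N-1)\alpha>1$, then $\gamma_{\rm bal}=\Theta(m^{-1/p_*})$.*

*In particular, if $N\gamma+(N-1)\alpha<1$, the exact iteration converges in every game with additive $Q^*$ and under every $\alpha$-balanced distribution. If $\gamma>0$ and $N\gamma+(N-1)\alpha>1$, the failure in Proposition 3.1(2) occurs for all large $m$.*

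The proof is in Appendix C. For independent agents, part 1 gives the sharp threshold $1/N$. For $N=3$ and $\alpha=0.9$, equation (4) gives $p_*\approx4.2$.

Concatenating extremal vectors in (3) and padding with zeros shows that $\lambda_N(p)\ge\lfloor N/3\rfloor\lambda_3(p)$. Hence, for any fixed $\alpha>0$, the exponent $1/p_*$ tends to $1/2$ as the team grows.

The proof also yields a result about additive regression alone.

**Corollary 4.1.** *Let $(N-1)\alpha>1$ and $1<r<\infty$. The projections $\Pi_\sigma$ are bounded on $L^r(\sigma)$, uniformly over $m$ and over $\alpha$-balanced $\sigma$, if and only if*
$$
\frac{p_*}{p_*-1}<r<p_*.
$$

**Remark 4.1.** The upper bounds on $\Lambda$ extend to arbitrary local spaces and marginals, provided that $\sigma\ge(1-\alpha)\bigotimes_i\sigma_i$ and $\sigma_{ij}\le M\,\sigma_i\otimes\sigma_j$ for all $i\ne j$. The same proofs apply with $M$ in place of $m$. The examples transfer to $\mathcal S=[0,1]^d$ by spreading the local states over cells of equal volume, which preserves (1).

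## 5 Convergence Analysis under Unbalanced Replay

We now keep only the lower bound on the density. The first estimate holds for any number of agents.

**Lemma 5.1.** $\ \Lambda_{\rm cov}\le\sqrt{Nm/\big(2(1-\alpha)\big)}$.

For two agents, a fitted function is a difference of potentials on a bipartite graph. The values of these potentials cannot have large gaps, which improves the exponent.

**Lemma 5.2.** *If $N=2$, then $\Lambda_{\rm cov}\le2+2\big(12m/(1-\alpha)\big)^{1/3}$.*

With three agents, two of them can cancel a value twice as large as their own. Heights can then double at each step, and Lemma 5.1 becomes tight.

**Lemma 5.3.** *Let $\alpha>0$, and let $m$ be sufficiently large in terms of $\alpha$. If $N=2$, then $\Lambda_{\rm cov}\ge\lfloor(m/(4\lambda))^{1/3}\rfloor$. If $3\le N\le m$, then $\Lambda_{\rm cov}\ge\frac1{16}\sqrt{Nm/\lambda}$.*

The three lemmas are proved in Appendix D. Together they give the following theorem.

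**Theorem 5.1 (Main Theorem 2: Unbalanced Setting).** *Fix $\alpha\in(0,1)$. As $m\to\infty$, with constants depending only on $\alpha$,*
$$
\gamma_{\rm cov}=
\begin{cases}
\Theta\big(m^{-1/3}\big),&N=2,\\[2pt]
\Theta\big((Nm)^{-1/2}\big),&3\le N\le m.
\end{cases}
$$

Thus a density lower bound, however close to one, cannot by itself replace the product assumption in the projection estimate of Dou et al. (2022).

## 6 Conclusion

We have determined how correlation in the replay buffer limits the discount factors at which MA-FQI is guaranteed to find an additive optimal Q-function. For balanced buffers, discounting and correlation share a single budget, $N\gamma+(N-1)\alpha<1$. When correlation alone exhausts this budget, enlarging the local critics lowers the safe discount at the rates given in Theorem 4.1. Without balance, this deterioration occurs at every positive level of non-uniform data.

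These are worst-case results for unregularized least squares. It remains open how the thresholds change for norm-constrained networks, such as those used by Dou et al. (2022), and for nonlinear mixing networks.

## Appendix A. Proof of Proposition 3.1

**Step 1 (Error propagation).** Consider any sequence with $\widetilde Q_0=0$ and $\|\widetilde Q_{k+1}-\Pi_\sigma T\widetilde Q_k\|_\infty\le\epsilon_k$. Let $e_k$, $o_k$ and $c_k$ be the sup norm, the oscillation and the absolute $\sigma$-mean of $\widetilde Q_k-Q^*$. Then $e_k\le o_k+c_k$.

The operator $T$ contracts differences by $\gamma$ in both oscillation and sup norm. The projection fixes $Q^*$ and preserves means. Since $\gamma\le q$,
$$
o_{k+1}\le qo_k+2\epsilon_k,\qquad c_{k+1}\le q(c_k+o_k)+\epsilon_k.
$$
Unrolling from $o_0\le2Q_{\max}$ and $c_0\le Q_{\max}$ gives
$$
e_k\le(2k+3)q^kQ_{\max}+\sum_{j=0}^{k-1}(2j+3)q^j\epsilon_{k-1-j}. \tag{6}
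$$
Taking $\epsilon_k=0$ proves the claim about the exact iteration.

**Step 2 (Sampling error).** Let $\varphi$ be the vector of an $L^2(\sigma)$-orthonormal basis of the additive functions. By symmetry, $\max_h h(x)^2/\|h\|_{L^2(\nu)}^2$ over additive $h\neq0$ does not depend on $x$, so it equals the dimension $1+N(m-1)$. Hence $|\varphi(x)|^2\le\kappa:=Nm/(1-\alpha)$.

Condition on $\widetilde Q_k$, so that $|Y_j|\le B:=Q_{\max}+e_k$. Define
$$
\widehat\Sigma=\frac1n\sum_j\varphi(x_j)\varphi(x_j)^\top,\qquad
\zeta=\frac1n\sum_j\varphi(x_j)\big(Y_j-[\Pi_\sigma T\widetilde Q_k](x_j)\big).
$$
The summands of $\zeta$ have mean zero, and the regression residual has second moment at most $B^2$. Thus $\mathbb E|\zeta|^2\le\kappa B^2/n$. Also, $\mathbb E\|\widehat\Sigma-I\|_F^2\le\kappa^2/n$.

If $\xi\le1$, Markov's inequality gives $\widehat\Sigma\succeq I/2$ and $|\zeta|\le B\sqrt{2K\kappa/(n\delta)}$, except with probability $\delta/K$. The fitting error is $\varphi^\top\widehat\Sigma^{-1}\zeta$. So, with probability at least $1-\delta$, we may take
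$$
\epsilon_k=\xi(Q_{\max}+e_k)\qquad\text{for all }k<K. \tag{7}
$$
Let $W=\sum_{j\ge0}(2j+3)q^j$, which lies in $[3,\,3/(1-q)^2]$. The hypothesis gives $W\xi\le1/2$. By (6) and (7),
$$
Q_{\max}+\max_{k\le K}e_k\le(2W+2)Q_{\max}\le\tfrac83WQ_{\max}.
$$
The sum in (6) is therefore at most $\frac83W^2\xi Q_{\max}$. This proves part 1.

**Step 3 (A failing game).** Choose $\sigma\in\mathcal D$ and $f$ with $\operatorname{osc}f=1$ such that $h=\Pi_\sigma f=\sum_iu_i$ has oscillation $\Lambda$. Some $u_j$ is nonconstant. Since $m\ge4$, after replacing $f$ by $-f$ if necessary, at least two points satisfy $u_j>\min u_j$.

Name two local states $+$ and $-$, and two actions $a_0$ and $a_1$. The class $\mathcal D$ is invariant under relabeling each agent's copy of $\mathcal X$. We may therefore assume that every $u_i$ attains its maximum at $(+,a_0)$ and its minimum at $(-,a_0)$, and that $u_j(-,a_1)>\min u_j$.

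Let $\boldsymbol s^\pm=(\pm,\dots,\pm)$ and $\boldsymbol a_0=(a_0,\dots,a_0)$. Define
$$
\mathbb P(\cdot\mid x)=\mu+\eta f(x)\big(\delta_{\boldsymbol s^+}-\delta_{\boldsymbol s^-}\big),
$$
with one of the following choices.

- For part 2, shift $f$ into $[0,1]$ and take $\mu=\delta_{\boldsymbol s^-}$ and $\eta=1$.
- For part 3, shift $f$ to have $\sigma$-mean zero. Let $\mu$ be the joint-state marginal of $\sigma$, and take $\eta=(1-\alpha)|\mathcal S|^{-N}$. Since $|f|\le1$ and $\mu(\boldsymbol s^\pm)\ge\eta$, this is a transition kernel. The distribution $\sigma$ is stationary for the policy $\sigma(\boldsymbol a\mid\boldsymbol s)$.

In both cases, $\gamma\eta\Lambda>1$. Set
$$
Q^*(x)=-\frac1N\sum_i\big(\mathbf 1[a^i\ne a_0]+\mathbf 1[s^i=+]\big),\qquad R=Q^*-\gamma\mathbb PV^*,
$$
where $V^*=\max_{\boldsymbol a}Q^*$. Then $TQ^*=Q^*$ and $R\in[-2,1]$.

For any $Q$, with $V=\max_{\boldsymbol a}Q$, we have
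$$
\Pi_\sigma TQ=Q^*+\gamma\eta\big(V(\boldsymbol s^+)-V(\boldsymbol s^-)+1\big)h+\text{constant}.
$$
Thus $Q_k=Q^*+\tau_kh+\text{constant}$ for $k\ge1$, with $\tau_1=\gamma\eta>0$. When $\tau_k>0$, the action $\boldsymbol a_0$ is greedy at $\boldsymbol s^+$, so
$$
\tau_{k+1}=\gamma\eta\min_{\boldsymbol a}\Big[-Q^*(\boldsymbol s^-,\boldsymbol a)+\tau_k\big(\max h-h(\boldsymbol s^-,\boldsymbol a)\big)\Big].
$$
The minimizers are exactly the greedy actions at $\boldsymbol s^-$.

For $\boldsymbol a_0$, the bracket equals $\Lambda\tau_k$. Every other bracket has intercept at least $1/N$ and slope in $[0,\Lambda]$, and at least one has slope below $\Lambda$. Hence there is $\tau_*\in(0,\infty)$ such that $\boldsymbol a_0$ is greedy at $\boldsymbol s^-$ exactly when $\tau_k\le\tau_*$. Moreover,
$$
\tau_{k+1}\ge\gamma\eta\Lambda\min\{\tau_k,\tau_*\}.
$$
It follows that $\tau_K>\tau_*$ for all large $K$. Every greedy policy then has $V^\pi(\boldsymbol s^-)\le-1/N$, whereas $V^*(\boldsymbol s^-)=0$.

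Finally, (7) did not use $q<1$. Together with continuity of $\Pi_\sigma T$, it gives $\widetilde Q_K\to Q_K$ in probability for fixed $K$. The strict preference against $\boldsymbol a_0$ therefore persists with probability tending to one. ∎

## Appendix B. Proofs of the Lemmas in Section 4

Let $\mathbb E_\sigma f=0$, and write $h=\Pi_\sigma f=\sum_iu_i$ with $\mathbb Eu_i=0$. Put $g_i=\mathbb E_\sigma[f\mid x^i]$. Since $\nu$ and $\rho$ have the same marginals, (1) becomes
$$
g_i=(1-\alpha)u_i+\alpha\,\mathbb E_\rho[h\mid x^i]
=u_i+\alpha\sum_{j\ne i}\mathbb E_\rho[u_j\mid x^i]. \tag{8}
$$

### B.1 Proof of Lemma 4.1

Centering $f$ changes no oscillation. By (8),
$$
\operatorname{osc}u_i\le\operatorname{osc}g_i+\alpha\sum_{j\ne i}\operatorname{osc}u_j.
$$
Summing over $i$ proves the lemma. ∎

### B.2 Proof of Lemma 4.2

For $p=2$, the maximum in (2) is zero and (3) is immediate. Let $p>2$. Write $S=\sum_iz_i$ and $\Phi=\sum_iz_i^{\langle p-1\rangle}$, and let $\bar\lambda$ be the maximum of $-S\Phi/\sum_i|z_i|^p$ over $z\ne0$.

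The ratio in (2) is the value of this quotient at the vector with $b$ entries equal to $1$ and $N-b$ entries equal to $-t$. It is positive for $b=1$ and $t$ slightly above $1/(N-1)$. Thus $\bar\lambda\ge\lambda_N(p)>0$.

**Step 1 (Reduction to two values).** Let $z$ be a maximizer, with its sign chosen so that $S<0<\Phi$. Replace its nonpositive coordinates by their average. This preserves $S$. By convexity, it does not decrease $\Phi$ or increase $\sum_i|z_i|^p$. We may therefore assume that these coordinates are equal.

Suppose that two positive coordinates differ. Rescale $z$ so that their $(p-1)$-th powers are $1$ and $J>1$. Change these powers to $1+\epsilon$ and $J-\epsilon$, which preserves $\Phi$. Up to a constant, the nonnegative expression $\bar\lambda\sum_i|z_i|^p+S\Phi$ becomes $G(1+\epsilon)+G(J-\epsilon)$, where
$$
G(w)=\bar\lambda w^{1+a}+\Phi w^a,\qquad a=\frac1{p-1}\in(0,1).
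$$
The expression vanishes at $\epsilon=0$. Hence $G'(1)=G'(J)=:g>0$ and $G''(1)+G''(J)\ge0$.

Write $G'(w)/g=Aw^a+Bw^{a-1}$. The two first-order equalities give $A+B=1$ and $AJ+B=J^{1-a}$. Solving them and differentiating,
$$
\frac{G''(1)}g=\frac{J^{1-a}-1}{J-1}-(1-a),\qquad
\frac{G''(J)}g=\frac1J\Big(a-\frac{J^a-1}{J-1}\Big).
$$
Taylor's formula with integral remainder now yields
$$
\frac{J-1}{g}\big(G''(1)+G''(J)\big)
=a(1-a)\int_1^J(J-y)\Big(\frac{y^{a-2}}J-y^{-1-a}\Big)\,dy.
$$
The integral is negative, because $y^{2a-1}<J$ on $[1,J]$. This is a contradiction.

After rescaling, $z$ therefore has $b$ entries equal to $1$ and $N-b$ entries equal to $-t$. The inequalities $S<0<\Phi$ read $(N-b)t^{p-1}<b<(N-b)t$. They force $t<1$ and $b<N/2$. Thus $\bar\lambda=\lambda_N(p)$.

**Step 2 (Dependence on $p$).** Continuity follows from (2). At the maximizer just found, both factors in the numerator are positive and $0<t<1$. Increasing $p$ increases the numerator and decreases the denominator, so $\lambda_N$ is strictly increasing.

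At the same maximizer,
$$
\lambda_N(p)\le\big((N-1)t-1\big)\big(1-t^{p-1}\big).
$$
Put $y=(\log p)/(4p)$. If $t\le1-y$, the right side is at most $N-2-y$. Otherwise $t^{p-1}\ge e^{-2yp}=p^{-1/2}\ge y$, and the right side is at most $(N-2)(1-y)\le N-2-y$.

Finally, fix $b=1$ and $t<1$. The ratio in (2) tends to $(N-1)t-1$ as $p\to\infty$. Letting $t\uparrow1$ shows that $\lambda_N(p)\to N-2$. ∎

### B.3 Proof of Lemma 4.3

Define the symmetric bilinear form
$$
\mathcal B(z,w)=\lambda\sum_iz_iw_i+\Big(\sum_iz_i\Big)\Big(\sum_iw_i\Big),
$$
and let $Z=(u_i(x^i))_{i\le N}$. Take any scalar function $\phi$, applied coordinatewise to vectors. Multiply (8) by $\phi(u_i)$, take expectations and sum over $i$. This gives
$$
\alpha\,\mathbb E_\rho\,\mathcal B\big(Z,\phi(Z)\big)=\sum_i\mathbb E\big[g_i\phi(u_i)\big]. \tag{9}
$$

**Moments.** Take $\phi(z)=z^{\langle r-1\rangle}$. By (3), the left side of (9) is at least $\alpha(\lambda-\lambda_N(r))\sum_i\mathbb E|u_i|^r$. Apply Hölder's inequality on the right and use $\|g_i\|_r\le\|f\|_r$. This proves (5).

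**Tails.** Let $p=p_*$ and consider the odd increasing bijection
$$
\psi(w)=w^{\langle1/(p-1)\rangle}+w+w^{\langle p-1\rangle}.
$$
Expand $\mathcal B(\psi(w),w)$ into three terms. The first is nonnegative by (3) applied to $z=w^{\langle1/(p-1)\rangle}$. The third is nonnegative by (3) applied to $z=w$. The middle term is at least $\lambda\sum_iw_i^2$.

For $y>0$, take $\phi(z)=\psi^{-1}(3z/y)$. Then $|\phi(z)|\le|3z/y|^{p-1}$, and $|\phi(z)|\ge1$ whenever $|z|\ge y$. Since $|g_i|\le1$, equation (9) gives
$$
\frac{\alpha\lambda y}{3}\sum_i\sigma(|u_i|\ge y)
\le\sum_i\mathbb E|\phi(u_i)|
\le\Big(\frac3y\Big)^{p-1}\sum_i\mathbb E|u_i|^{p-1}.
$$
The last sum is bounded by a constant, by (5) with $r=\max\{2,p-1\}<p$. ∎

## Appendix C. Proofs of Theorem 4.1 and Corollary 4.1

### C.1 Upper Bounds on the Amplification

In part 1, Lemma 4.1 gives $\Lambda_{\rm bal}\le N/(1-(N-1)\alpha)$.

For the other parts, let $\operatorname{osc}f\le1$ and center $f$, so that $\|f\|_\infty\le1$. By (1),
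$$
|u_i(x^i)|\le1+\sum_{j\ne i}\mathbb E_\sigma\big[|u_j|\mid x^i\big]. \tag{10}
$$
The conditional law of $x^j$ given $x^i$ has density at most $M=m$ with respect to its marginal.

In part 2, $\lambda=N-2$. Lemma 4.2 and (5) give $\|u_j\|_r\le Cr/\log r$. Each conditional expectation in (10) is at most $M^{1/r}\|u_j\|_r$. Taking $r=\log M$ gives $\Lambda_{\rm bal}=O(\log M/\log\log M)$.

In part 3, the tail bound in Lemma 4.3 shows that each conditional expectation is at most
$$
\int_0^\infty\min\{1,CMy^{-p_*}\}\,dy=O(M^{1/p_*}).
$$

For Remark 4.1, replace $\nu$ by $\bigotimes_i\sigma_i$ and use essential suprema. The additive subspace is closed because $\|\sum_iu_i\|_{L^2(\sigma)}^2\ge(1-\alpha)\sum_i\|u_i\|_2^2$ for centered components. Inequality (10) shows that the fitted components of a bounded $f$ are bounded, so all the expectations above are finite.

### C.2 The Ladder

Fix integers $1\le b<N$ and $L\ge1$. Let $A_\ell,D_\ell\ge0$ for $1\le\ell\le L$, and set
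$$
A_{L+1}=0,\qquad F_\ell=\frac{N-b}{b}A_{\ell+1},\qquad m_\ell=A_\ell+F_\ell+D_\ell.
$$
Assume that each $m_\ell$ is a positive integer and that $m\ge2N\sum_\ell m_\ell$. Split $\mathcal X$ into blocks $B_\ell^+,B_\ell^-$ of size $m_\ell$ each, and a remainder $B_0$. We use the convention $B_0^+=B_0^-=B_0$.

For a sign $\varepsilon$, the *rung* $(\ell,\varepsilon)$ is the following distribution. A uniformly random set of $b$ *leaders* is placed uniformly in $B_\ell^\varepsilon$. The other agents, the *followers*, are placed uniformly in $B_{\ell-1}^{-\varepsilon}$. Give this rung mass $NA_\ell/(bm)$.

A given agent then lies in $B_\ell^\varepsilon$ as a leader with mass $A_\ell/m$, and as a follower with mass $F_\ell/m$. Its mass in $B_0$ is at most $2(N-1)m_1/m\le|B_0|/m$. We can therefore add mass on diagonal points $(y,\dots,y)$ to make every marginal exactly uniform. Call the resulting distribution $\rho$, and let $\sigma=(1-\alpha)\nu+\alpha\rho$.

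Choose heights $0=v_0\le v_1\le\dots\le v_L$. Let $u=\pm v_\ell$ on $B_\ell^\pm$, and let $h=\sum_iu(x^i)$. On rung $(\ell,\varepsilon)$, the function $h$ equals $\varepsilon H_\ell$, where
$$
H_\ell=bv_\ell-(N-b)v_{\ell-1}.
$$
The function $g=\mathbb E_\sigma[h\mid x^i]$ is the same for every $i$. By sign symmetry, it vanishes on $B_0$. On $B_\ell^\pm$ it equals $\pm g_\ell$, where
$$
g_\ell=(1-\alpha)v_\ell+\frac{\alpha}{m_\ell}\big(A_\ell H_\ell-F_\ell H_{\ell+1}+D_\ell Nv_\ell\big). \tag{11}
$$
The term containing $H_{L+1}$ is absent, since $F_L=0$.

The function $f(x)=\frac{\nu(x)}{\sigma(x)}\sum_ig(x^i)$ satisfies $\mathbb E_\sigma[f\mid x^i]=g(x^i)$, so $\Pi_\sigma f=h$. Also, $\|f\|_\infty\le N\|g\|_\infty/(1-\alpha)$ and $\operatorname{osc}h=2Nv_L$. Hence
$$
\Lambda(\sigma)\ge\frac{(1-\alpha)v_L}{\|g\|_\infty}. \tag{12}
$$

### C.3 Lower Bounds for Parts 1 and 2

Assume that $(N-1)\alpha\le1$. Fix an integer $J\ge N$, and take
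$$
b=1,\qquad D_\ell=0,\qquad m_\ell=J^{L-\ell},\qquad A_\ell=m_\ell-(N-1)A_{\ell+1}.
$$
Downward induction gives $0\le A_\ell\le m_\ell$, and hence $F_\ell/m_\ell\le(N-1)/J$. The ladder fits whenever $m\ge4NJ^{L-1}$.

Choose $v_\ell=1+(N-1)\alpha v_{\ell-1}$. Then $(1-\alpha)v_\ell+\alpha H_\ell=1$ and $|H_\ell|\le NL$. By (11),
$$
|g_\ell-1|\le2NL/J. \tag{13}
$$

**Part 2.** Here $v_L=L$. Take $J=L$, with $L$ as large as $m\ge4NL^{L-1}$ allows. Then $L=\Theta(\log m/\log\log m)$, and (12) and (13) give $\Lambda_{\rm bal}=\Omega(L)$.

**Part 1.** To obtain the exact constant, we use a different target. Let $f(x)=\varepsilon$ if a unique agent occupies the highest occupied level and its block is $B_\ell^\varepsilon$ with $\ell\ge1$. Let $f(x)=0$ otherwise.

Condition on a value of $x^i$ in $B_\ell^\varepsilon$. Under $\rho$, we have $f=\varepsilon$ whenever agent $i$ is the leader, which fails with probability at most $(N-1)/J$. Under $\nu$, we have $f=\varepsilon$ whenever all other agents lie in $B_0$, which fails with probability at most $4NJ^{L-1}/m$. On $B_0$, the conditional mean of $f$ is zero by symmetry.

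Fix $L$, let $m\to\infty$, and then let $J\to\infty$. By (13), $\mathbb E_\sigma[f-h\mid x^i]\to0$ uniformly. Lemma 4.1, applied to $f-h$, gives $\operatorname{osc}(\Pi_\sigma f-h)\to0$. Since $\operatorname{osc}f=2$,
$$
\liminf_{m\to\infty}\Lambda_{\rm bal}\ge Nv_L.
$$
The right side tends to $N/(1-(N-1)\alpha)$ as $L\to\infty$.

### C.4 Lower Bound for Part 3

Let $p=p_*$, and let $(b,t)$ be the maximizer of (2) found in Appendix B.2. Put $c=(N-b)t-b>0$. Equation (4) rearranges to
$$
b(c-\lambda)=(N-b)\,t^p\,(\lambda+c/t). \tag{14}
$$
In particular, $c>\lambda$.

Take $v_\ell=t^{-\ell}$ for $\ell\ge1$. For $\ell\ge2$ we have $H_\ell=-cv_\ell$, so (11) becomes
$$
g_\ell=\frac{\alpha v_\ell}{m_\ell}\Big(-(c-\lambda)A_\ell+(\lambda+c/t)F_\ell+(\lambda+N)D_\ell\Big).
$$
By (14), this vanishes if
$$
A_\ell=t^{-p}A_{\ell+1}+\frac{\lambda+N}{c-\lambda}D_\ell. \tag{15}
$$

Use (15) for $\ell=L,L-1,\dots,1$. At each step, $m_\ell$ is an affine function of $D_\ell$ with nonnegative intercept and slope greater than one. We can therefore choose $D_\ell\in(0,1]$ so that $m_\ell$ is a positive integer.

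Summing a geometric series gives $m_\ell=O(t^{-p(L-\ell)})$. Conversely, $m_L\ge1$ bounds $A_L$ below by a positive constant, and $A_\ell\ge t^{-p}A_{\ell+1}$. Thus
$$
m_\ell=\Theta\big(t^{-p(L-\ell)}\big).
$$
For large $m$, the ladder consequently fits for some $L$ with $t^{-pL}=\Theta(m)$.

Only $g_1$ can be nonzero. Under $\rho$, an agent at level one has teammates at level at most two, so $|g_1|\le Nt^{-2}$. Inequality (12) now gives
$$
\Lambda_{\rm bal}=\Omega(t^{-L})=\Omega(m^{1/p}).
$$
This proves the three parts of Theorem 4.1. Its last two assertions follow from Proposition 3.1. ∎

### C.5 Proof of Corollary 4.1

For $2\le r<p_*$, boundedness follows by centering $f$ and applying (5) and the triangle inequality.

For the ladder in Appendix C.4, the target $f$ constructed before (12) is bounded independently of $m$. By Jensen's inequality, its projection satisfies
$$
\|h\|_{L^{p_*}(\sigma)}^{p_*}\ge(1-\alpha)\,\mathbb E_\nu|u|^{p_*}
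=\frac{2(1-\alpha)}m\sum_{\ell=1}^Lm_\ell\,t^{-p_*\ell}=\Theta(\log m).
$$
So boundedness fails for every $r\ge p_*$. Since $\Pi_\sigma$ is self-adjoint, duality settles the range $1<r<2$. ∎

## Appendix D. Proofs of the Lemmas in Section 5

### D.1 Proof of Lemma 5.1

Let $\operatorname{osc}f\le1$, and shift $f$ so that $|f|\le1/2$. Then $h=\Pi_\sigma f$ satisfies $\|h\|_{L^2(\nu)}\le1/(2\sqrt{1-\alpha})$. Write $h$ as a constant plus $\nu$-centered components $u_i$, which are orthogonal under $\nu$. Then
$$
\operatorname{osc}h\le\sqrt{2m}\sum_i\|u_i\|_{L^2(\nu)}\le\sqrt{2Nm}\,\|h\|_{L^2(\nu)}.\qquad∎
$$

### D.2 Proof of Lemma 5.2

Let $|f|\le1$, and write $h=\Pi_\sigma f=u(x^1)-v(x^2)$ with $\mathbb E_\nu v=0$. Let $E$ be the set of values taken by $u$ or $v$, and let $\Delta=\max E-\min E$. Then
$$
\sum_{w\in E}w^2\le m\|h\|_{L^2(\nu)}^2\le\frac m{1-\alpha}.
$$

We claim that consecutive elements $w<w'$ of $E$ differ by at most one. Suppose not, and consider the additive function
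$$
\chi=\mathbf 1[u(x^1)>w]-\mathbf 1[v(x^2)>w].
$$
It is not identically zero, because $E$ contains both $w$ and $w'$. Wherever it is nonzero, $\chi h>1\ge\chi f$. Since $\sigma$ has full support, $\mathbb E_\sigma[\chi(h-f)]>0$. This contradicts orthogonality.

It follows that each interval $[\min E+2j,\ \min E+2j+1]$, for $0\le j\le J:=\lfloor\Delta/2\rfloor$, meets $E$. This gives $J+1$ values at mutual distance at least one. Their squares sum to at least $J^3/12$. Therefore
$$
\Delta\le2+2\Big(\frac{12m}{1-\alpha}\Big)^{1/3}.
$$
We have $\operatorname{osc}h\le2\Delta$, and every function of oscillation at most two can be shifted to satisfy $|f|\le1$. The lemma follows. ∎

### D.3 Proof of Lemma 5.3

Label $2L+1$ points of $\mathcal X$ by $0,\pm1,\dots,\pm L$. Choose
$$
(b,j,v_\ell)=
\begin{cases}
(1,\ 1,\ \ell),&N=2,\\
\big(\lfloor N/3\rfloor,\ 2,\ 2^{\ell-1}/b\big),&N\ge3.
\end{cases}
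$$
Let $u(\pm\ell)=\pm v_\ell$ for $1\le\ell\le L$, let $u=0$ elsewhere, and put $h=\sum_iu(x^i)$.

For $\varepsilon=\pm1$, let $\rho_{\ell,\varepsilon}$ assign the agents uniformly at random so that $b$ of them are at $\varepsilon\ell$, another $jb$ are at $-\varepsilon(\ell-1)$, and the rest are at $0$. Then $|h|\le1$ on the support of every $\rho_{\ell,\varepsilon}$. Define weights by $w_{L+1}=0$ and
$$
w_\ell=jw_{\ell+1}+\frac{(1-\alpha)Nv_\ell}{bm}.
$$
Provided that $2\sum_\ell w_\ell\le\alpha$, the distribution
$$
\sigma=(1-\alpha)\nu+\sum_{\ell,\varepsilon}w_\ell\rho_{\ell,\varepsilon}
+\Big(\alpha-2\sum_\ell w_\ell\Big)\delta_{(0,\dots,0)}
$$
is $\alpha$-covering.

Define $f$ by $f\sigma=\sum_{\ell,\varepsilon}w_\ell(h+\varepsilon)\rho_{\ell,\varepsilon}$. Then $|f|\le2$ and
$$
(h-f)\sigma=(1-\alpha)h\nu-\sum_{\ell,\varepsilon}\varepsilon w_\ell\rho_{\ell,\varepsilon}.
$$
At the point $\pm\ell$, each single-agent marginal of this signed measure equals
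$$
\pm\Big(\frac{(1-\alpha)v_\ell}{m}-\frac bNw_\ell+\frac{jb}Nw_{\ell+1}\Big)=0.
$$
At all other points, $u=0$ and the contributions of the two signs cancel. By (1), $\Pi_\sigma f=h$, so $\Lambda(\sigma)\ge Nv_L/2$. It remains to choose $L$.

**Two agents.** Here
$$
2\sum_\ell w_\ell=\frac{4(1-\alpha)}m\sum_{\ell=1}^L\ell^2\le\frac{4(1-\alpha)L^3}{m}.
$$
We may take $L=\lfloor(m/(4\lambda))^{1/3}\rfloor$, and then $\Lambda(\sigma)\ge L$.

**Three or more agents.** Solving the recursion gives $w_\ell\le\frac{2(1-\alpha)N}{3b^2m}4^L2^{-\ell}$. Since $b\ge N/5$,
$$
2\sum_\ell w_\ell\le\frac{34(1-\alpha)4^L}{Nm}.
$$
Take the largest $L$ with $4^L\le Nm/(34\lambda)$. Then
$$
\Lambda(\sigma)\ge\frac34\,2^L\ge\frac1{16}\sqrt{Nm/\lambda}.
$$

In both cases, $L\ge1$ and $2L+1\le m$ once $m$ is large in terms of $\alpha$, using $N\le m$ in the second case. ∎
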